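# CONVERGENCE THEOREMS BY FINITE-DIMENSIONAL HYBRID METHODS FOR A COUNTABLE FAMILY OF NONEXPANSIVE MAPPINGS AND THE NECESSITY OF σ-COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid methods converge strongly without compactness, but they use exact values of mappings in an infinite-dimensional space. We determine when convergence can survive discretization. Let $H$ be a separable infinite-dimensional real Hilbert space. Call a method finite-dimensional if each iterate depends on finitely many adaptively chosen Galerkin sections $P_VS|_V$ of the mappings. For an arbitrary set $D\subset H$, we prove that some deterministic finite-dimensional method converges strongly to a common fixed point of every countable family of nonexpansive mappings of $H$ having one in $D$ if and only if $D$ is contained in a σ-compact set. Otherwise even weak convergence cannot be guaranteed for a single affine mapping. For $D=H$, neither uniqueness of the fixed point nor measurable randomization removes the obstruction. In contrast, countable families of metric projections with a common fixed point need no compactness. We also give applications to variational inequalities and convex minimization.

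**AMS Subject Classification:** 47H09, 47H10, 47J25, 65J15

**Key Words:** nonexpansive mapping, monotone mapping, hybrid method, countable family, Galerkin section, σ-compact set

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and write $P_C$ for the metric projection onto $C$. We call a mapping $S$ *nonexpansive* when
$$\|Sx-Sy\|\le\|x-y\| \tag{1.1}$$
throughout its domain, and we write $F(S)$ for its fixed point set. For $\alpha>0$, a mapping $A$ is *α-inverse-strongly monotone* when
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2. \tag{1.2}$$
The set $VI(C,A)$ consists of the points $u\in C$ with $\langle Au,v-u\rangle\ge0$ for every $v\in C$.

Krasnosel'skii [11] showed that the iteration $x_{n+1}=\frac12(x_n+Sx_n)$ converges strongly if the nonexpansive mapping $S:C\to C$ has relatively compact range. Without compactness it may converge only weakly [6]. This difficulty is overcome by the hybrid method of Nakajo and Takahashi [13], whose idea goes back to Haugazeau [7]:
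$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\ C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases} \tag{1.3}$$

In 2008, Takahashi, Takeuchi and Kubota [16] introduced the shrinking projection method. For one mapping their result reads as follows.

**Theorem 1.1.** *Let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$, and let $0\le\alpha_n\le a<1$. Starting from $C_1=C$ and $x_1=P_Cx_0$, put*
$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases} \tag{1.4}$$
*Then $x_n\to P_{F(S)}x_0$.*

Kumam and Plubtieng [12] replaced $Sx_n$ in both schemes by $S_nP_C(x_n-\lambda_nAx_n)$. Under the NST\*-condition on $\{S_n\}$ and restrictions on the parameters, they obtained strong convergence to the nearest point of $\bigcap_nF(S_n)\cap VI(C,A)$, assumed nonempty.

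The gain over weak convergence in these theorems occurs only in infinite dimensions. There one usually cannot obtain the whole vector $Sx$. One chooses a finite-dimensional subspace $V$, works with the *section*
$$S_V=P_VS|_V:V\to V, \tag{1.5}$$
and refines $V$ as the computation proceeds. This raises a basic question. Can strong convergence without compactness be achieved from such data, by any iteration and any refinement strategy?

Several earlier results bear on this question. Seidman [15] showed that one particular scheme, least-squares projection, can diverge for linear ill-posed equations. Regularized Galerkin methods for monotone equations converge when the regularization dominates the approximation error of the unknown solution; see [1]. Bakushinskii [2] showed that a linear ill-posed problem cannot be regularized without knowledge of the noise level. Closest to our negative results is the work of Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [4]. They proved that solving general invertible infinite linear systems from their entries requires two successive limits. Their examples cannot be taken positive, since Galerkin's method converges for positive invertible operators. Neumann [14] studied the computability of fixed points when values of the mapping are available to any accuracy in norm.

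In this paper, we answer the question for mappings defined on a separable infinite-dimensional Hilbert space. Suppose that a solution is known to lie in a set $D$, on which we make no assumption. Theorem 3.4 states that a convergent deterministic method based on sections exists **if and only if $D$ is contained in a σ-compact set**. Thus a form of the compactness that hybrid methods remove becomes necessary again after discretization.

Sufficiency is proved with finite-dimensional versions of (1.3) and (1.4). Necessity, which is the main point, holds already for weak convergence and one affine mapping. In Section 4 we show that for $D=H$ the obstruction persists for unique fixed points and for measurable randomized methods. In Section 5 we treat the problem of [12] and convex minimization, and we show that metric projections form an exceptional class that needs no compactness.

## 2. Preliminaries

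From now on $H$ is separable and infinite-dimensional, and all mappings are defined on the whole space. Fix $x_0\in H$ and finite-dimensional subspaces $H_1\subset H_2\subset\cdots$ with dense union and $x_0\in H_1$. Put
$$P_n=P_{H_n},\qquad d_n(p)=\|p-P_np\|.$$
The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.

We recall some standard facts; see [3]. For $x\in H$ and $y\in C$,
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad \|x-y\|^2\ge\|x-P_Cx\|^2+\|y-P_Cx\|^2. \tag{2.1}$$
If $S$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $Sz=z$. This is the *demiclosedness principle*. The Kadec–Klee property gives the following lemma.

**Lemma 2.1.** *If $\limsup_n\|x_n-x_0\|\le\|P_Cx_0-x_0\|$ and all weak cluster points of $\{x_n\}$ belong to $C$, then $x_n\to P_Cx_0$.*

A nonempty intersection of closed half-spaces with normals in $H_n$ is mapped into itself by $P_n$. Hence the projection of $x_0$ onto it lies in $H_n$.

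**Definition 2.2.** A *finite-dimensional method* is a deterministic rule that produces points $x_1,x_2,\ldots\in H$ from a family $\{S_i\}$. Before producing $x_n$, it inspects finitely many sections $(S_i)_V$, where $V$ may be any finite-dimensional subspace. The next section to inspect, the decision to produce a point, and that point are arbitrary functions of the sections inspected so far. A single mapping is regarded as a constant family.

The method receives each section in its entirety, and no continuity or computability is required of it. Our deterministic negative results use only the following property.

**(L)** Suppose that all subspaces inspected before $x_n$ is produced from $S$ lie in a finite-dimensional space $W$. Then every $T$ with $T_W=S_W$ gives the same $x_1,\ldots,x_n$.

Let $\mathcal S$ be the class of mappings
$$Sx=x-B(x-p),\qquad p\in H,\quad B=B^*,\quad 0\le B\le I. \tag{2.2}$$
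Such a mapping is firmly nonexpansive, $I-S$ is 1-inverse-strongly monotone, and $F(S)=p+\ker B$. It is a strict contraction when $B\ge cI$ for some $c>0$.

We call a set *σ-precompact* if it is contained in a countable union of compact subsets of $H$.

**Lemma 2.3.** *If $D$ is σ-precompact, there are positive numbers $\varepsilon_n\to0$ such that each $p\in D$ satisfies $d_n(p)\le\varepsilon_n$ for all large $n$.*

*Proof.* Cover $D$ by compact sets $K_1\subset K_2\subset\cdots$. Since $d_n$ decreases to zero uniformly on compact sets, there are $n_1<n_2<\cdots$ with $d_{n_j}\le1/j$ on $K_j$. Put $\varepsilon_n=1/j$ for $n_j\le n<n_{j+1}$, and $\varepsilon_n=1$ for $n<n_1$. □

**Lemma 2.4.** *Let $S$ be nonexpansive, $p\in F(S)$, $x\in H_n$ and $y=P_nSx$. Then*
$$\|y-p\|^2+\|(I-P_n)(Sx-p)\|^2\le\|x-p\|^2+d_n(p)^2. \tag{2.3}$$

*Proof.* We have $\|y-p\|^2=\|P_n(Sx-p)\|^2+d_n(p)^2$. So the left side equals $\|Sx-p\|^2+d_n(p)^2$. □

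## 3. Main Theorems

In this section $\{S_i\}$ is a countable family of nonexpansive mappings with $\mathcal F=\bigcap_iF(S_i)\ne\emptyset$, and $\{\varepsilon_n\}$ is a positive sequence tending to zero. We first give two convergent methods and then prove the converse. Both methods relax the usual half-spaces, as Kim and Xu [9] did for asymptotically nonexpansive mappings. They return to each $S_i$ infinitely often and need no NST-type condition.

### 3.1. The Hybrid Method

For each $n$, start from $v_0=x_0$ and compute
$$\begin{cases}w_k=P_nS_iv_k,\quad\text{with } i\le n \text{ chosen to maximize }\|w_k-v_k\|,\\ C_k=\{z\in H:\|w_k-z\|^2\le\|v_k-z\|^2+\varepsilon_n^2\},\\ Q_k=\{z\in H:\langle v_k-z,x_0-v_k\rangle\ge0\},\\ v_{k+1}=P_{C_k\cap Q_k}x_0.\end{cases} \tag{3.1}$$
Stop, and put $x_n=v_k$, as soon as $\|w_k-v_k\|\le2\varepsilon_n$ or $C_k\cap Q_k$ has no point within distance $n$ of $x_0$.

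**Theorem 3.1.** *Scheme (3.1) is a finite-dimensional method. If $p=P_{\mathcal F}x_0$ satisfies $d_n(p)\le\varepsilon_n$ for all large $n$, then $x_n\to p$.*

*Proof.* By induction, all $v_k$ lie in $H_n$. If the computation does not stop at $k$, then $v_{k+1}\in C_k$ gives
$$2\varepsilon_n<\|w_k-v_k\|\le2\|v_{k+1}-v_k\|+\varepsilon_n.$$
Since also $v_{k+1}\in Q_k$,
$$n^2\ge\|v_{k+1}-x_0\|^2\ge\|v_k-x_0\|^2+\varepsilon_n^2/4.$$
Hence the computation stops after finitely many steps.

Let $n$ be so large that $d_n(p)\le\varepsilon_n$ and $\|p-x_0\|\le n$. By (2.3), $p\in C_k$ for every $k$. Also $p\in Q_0=H$, and $p\in C_k\cap Q_k$ implies $p\in Q_{k+1}$ by (2.1). So the first stopping rule applies, and
$$\|x_n-x_0\|\le\|p-x_0\|,\qquad \|P_nS_ix_n-x_n\|\le2\varepsilon_n\quad(i\le n).$$
For fixed $i$, inequality (2.3) now gives $(I-P_n)(S_ix_n-p)\to0$. Thus $(I-P_n)S_ix_n\to0$, and so $x_n-S_ix_n\to0$. The demiclosedness principle and Lemma 2.1 complete the proof. □

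### 3.2. The Shrinking Projection Method

The next method needs regularity of only one solution, which need not be the nearest one. An extra real variable estimates the unknown constant in that regularity.

Let $i(n)$ take every positive integer value infinitely often. Put $C_1=H\times\mathbb R$, $(x_1,t_1)=(x_0,0)$ and
$$\begin{cases}y_n=P_nS_{i(n)}x_n,\\ C_{n+1}=\{(z,t)\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2+\varepsilon_n^2t\},\\ (x_{n+1},t_{n+1})=P_{C_{n+1}}(x_0,0).\end{cases} \tag{3.2}$$

**Theorem 3.2.** *Scheme (3.2) is a finite-dimensional method. If some $p\in\mathcal F$ satisfies $d_n(p)=O(\varepsilon_n)$, then $\{x_n\}$ converges strongly to a point of $\mathcal F$.*

*Proof.* Inductively, $C_{n+1}$ is an intersection of closed half-spaces with normals in $H_n\times\mathbb R$. It contains $(x_0,t)$ for large $t$. Hence the scheme is well defined and $x_{n+1}\in H_n$.

As in Kimura and Takahashi [10], we obtain the limit before identifying it. Put $\tau=\sup_nd_n(p)^2/\varepsilon_n^2$. By (2.3), $(p,\tau)\in C_n$ for all $n$. Therefore $r_n=\|x_n-x_0\|^2+t_n^2$ is bounded. By (2.1),
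$$\|x_m-x_n\|^2+(t_m-t_n)^2\le r_m-r_n\qquad(m\ge n).$$
So $(x_n,t_n)$ converges to some $(z,t)\in\bigcap_nC_n$. It follows that
$$\|y_n-z\|^2\le\|x_n-z\|^2+\varepsilon_n^2t\to0.$$
Along the indices with $i(n)=i$, we also have $\|y_n-S_iz\|\le\|x_n-z\|+d_n(S_iz)\to0$. Hence $S_iz=z$ for every $i$. □

### 3.3. The Necessity of σ-Compactness

We now extract a σ-precompact set from an arbitrary method. The method is shown a succession of strict contractions, each of which is then altered outside the inspected subspace. Alteration of unread data is a familiar device; see [4]. Collecting the points that are excluded at countably many positions is an idea from the game characterization of σ-bounded sets by Kechris [8].

**Theorem 3.3.** *Let $D\subset H$. Suppose that a finite-dimensional method converges weakly to the fixed point of every strict contraction in $\mathcal S$ whose fixed point lies in $D$. Then there is a σ-precompact set $K$ such that every $p\in D\setminus K$ is a fixed point of some $S\in\mathcal S$ for which the method produces a sequence that does not converge weakly.*

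*Proof.* **Step 1. A reduction.** Let $E$ consist of those $z\in D$ that have no open neighborhood $U$ with $D\cap U$ σ-precompact. By the Lindelöf property, $D\setminus E$ is σ-precompact. Consequently,
$$E\cap U\text{ is not σ-precompact whenever } U \text{ is open and meets } E. \tag{3.3}$$
If $E=\emptyset$, take $K=D$. Otherwise $E$ is infinite. For each point of $E$ we can then choose half-spaces
$$O_+=\{z:\langle u,z\rangle>c+1\},\qquad O_-=\{z:\langle u,z\rangle<c\}$$
such that $O_+$ contains that point and $O_-$ meets $E$. Countably many of these sets $O_+$ cover $E$. It therefore suffices to fix one pair $O_\pm$ and prove the assertion for $p\in D\cap O_+$.

**Step 2. States.** A *state* is a quadruple $\sigma=(V,R,r,q)$. Here $V\subset H$ is a finite-dimensional subspace, $R$ is an injective linear map of $V$ into a finite-dimensional Hilbert space $G$, $r\in G$, and $q\in E\cap O_-$. A mapping $S$ *agrees with* $\sigma$ if
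$$\langle x-Sx,y\rangle=\langle Rx-r,Ry\rangle\qquad(x,y\in V). \tag{3.4}$$
This condition determines $S_V$.

A point $p\in D\cap O_+$ is *admissible* for $\sigma$ if $p,q$ are linearly independent modulo $V$ and there is a linear map $L:H\to G$ with
$$\|L\|<1,\qquad L|_V=R,\qquad Lp=Lq=r. \tag{3.5}$$
In that case $x\mapsto x-L^*L(x-p)$ belongs to $\mathcal S$ and agrees with $\sigma$.

*Claim.* Given a state $\sigma$, an integer $k$ and a sign $\pm$, there are a countable set $\Sigma$ of states and a σ-precompact set $K_\sigma$ with these properties:

(a) Every point outside $K_\sigma$ that is admissible for $\sigma$ is admissible for some member of $\Sigma$.

(b) If $S$ agrees with a member of $\Sigma$, then it agrees with $\sigma$, and the method applied to $S$ produces a point $x_n\in O_\pm$ for some $n\ge k$.

By the Lindelöf property, it is enough to find $\Sigma$ and $K_\sigma$ such that (b) holds and (a) holds in a neighborhood of a given admissible point $p_0$. We do this in Steps 3 and 4.

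**Step 3. Construction of $\Sigma$ and proof of (b).** Put $Y=V+\operatorname{span}\{p_0,q\}$. For $(a,b)$ near $(p_0,q)$, a basis of $V$ together with $P_Ya$ and $P_Yb$ is a basis of $Y$. So there is a unique linear map $L_{a,b}:H\to G$ with
$$L_{a,b}=L_{a,b}P_Y,\qquad L_{a,b}|_V=R,\qquad L_{a,b}a=L_{a,b}b=r.$$
It depends continuously on $(a,b)$, and $\|L_{p_0,q}\|<1$ by (3.5). Choose $\rho<1$ and open balls $U\subset O_+$ and $U'\subset O_-$, centered at $p_0$ and $q$, such that $L_{a,b}$ is defined and $\|L_{a,b}\|\le\rho$ on $U\times U'$. Let $M$ bound the norm on $U\cup U'$.

By (3.3), the bounded set $E\cap U'$ is not relatively compact. It therefore contains a sequence $q_j\rightharpoonup\bar q$ with $\|q_j-\bar q\|\ge2\delta>0$. For every finite-dimensional subspace $Z$,
$$\liminf_j\operatorname{dist}(q_j,Z)\ge2\delta. \tag{3.6}$$
Indeed, we may enlarge $Z$ to contain $\bar q$, and $P_Z(q_j-\bar q)\to0$.

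For each positive integer $m$, choose $\eta=\eta_m>0$ with
$$\rho+\eta+\eta(1+2M)\Big(m+\frac{1+mM}{\delta}\Big)<1. \tag{3.7}$$
Since $P_Y(D\cap U)$ is totally bounded, there is a finite set $N_m\subset D\cap U$ such that
$$\min_{a\in N_m}\|P_Y(p-a)\|\le\eta\qquad(p\in D\cap U). \tag{3.8}$$
Choose also a term $b$ of $\{q_j\}$ such that $\|P_Y(q_j-b)\|\le\eta$ for all large $j$.

Fix $a\in N_m$ and write $L=L_{a,b}$. Put $s=a$ if the given sign is $+$, and $s=b$ if it is $-$. In both cases $s\in D\cap O_\pm$ and $Ls=r$. Define
$$B=L^*L+\eta^2(I-P_V),\qquad Tx=x-B(x-s).$$
By (3.7), $0\le B\le I$. If $\langle Bx,x\rangle=0$, then $x\in V$ and $Rx=0$, so $x=0$. Since $B-\eta^2I$ has finite rank, $B$ is bounded below by a positive multiple of $I$. Thus $T$ is a strict contraction in $\mathcal S$ with fixed point $s$.

By hypothesis, the method applied to $T$ produces a point $x_n\in O_\pm$ with $n\ge k$. Let $W=W_{m,a}$ be a finite-dimensional subspace containing $Y$ and all subspaces inspected up to that time. Define $L':H\to G\oplus W$, $R'$ and $r'$ by
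$$L'x=\big(Lx,\ \eta(P_W-P_V)x\big),\qquad R'=L'|_W,\qquad r'=L's.$$
For $x\in W$ we have $\|R'x\|^2=\langle Bx,x\rangle$, so $R'$ is injective. Let $\Sigma$ consist of all states $(W,R',r',q_j)$ obtained as $m$, $a\in N_m$ and $j$ vary.

For $x,y\in W$,
$$\langle R'x-r',R'y\rangle=\langle B(x-s),y\rangle=\langle x-Tx,y\rangle.$$
When $x,y\in V$, this equals $\langle Rx-r,Ry\rangle$. So a mapping that agrees with the new state agrees with $\sigma$ and has the same section on $W$ as $T$. Property (L) gives (b).

**Step 4. Proof of (a).** Let $W_m=\sum_{a\in N_m}W_{m,a}$ and
$$K_\sigma=\{p\in U:\operatorname{dist}(p,W_m)\le1/m\text{ for every }m\}.$$
Each $W_m$ is finite-dimensional and $U$ is bounded, so $K_\sigma$ is totally bounded.

Let $p\in(D\cap U)\setminus K_\sigma$. Choose $m$ with $\operatorname{dist}(p,W_m)>1/m$, then $a\in N_m$ as in (3.8), and use the corresponding notation of Step 3. By (3.6), we can take $j$ so large that
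$$\operatorname{dist}(q_j,W+\mathbb Rp)\ge\delta,\qquad\|P_Y(q_j-b)\|\le\eta.$$
Then $p,q_j$ are linearly independent modulo $W$. Moreover, there are vectors $g\perp W$ and $g'\perp W+\mathbb Rp$ with
$$\langle g,p\rangle=\langle g',q_j\rangle=1,\qquad\|g\|\le m,\qquad\|g'\|\le1/\delta.$$

Put $e=r'-L'p$ and $e'=r'-L'q_j$. Their first components are $LP_Y(a-p)$ and $LP_Y(b-q_j)$. Their second components have norm at most $2M\eta$. Hence $\|e\|,\|e'\|\le\eta(1+2M)$. Define
$$L''x=L'x+\langle g,x\rangle e+\langle g',x\rangle\big(e'-\langle g,q_j\rangle e\big).$$
Then $L''|_W=R'$ and $L''p=L''q_j=r'$. Since $\|L'\|\le\rho+\eta$, inequality (3.7) gives $\|L''\|<1$. So $p$ is admissible for $(W,R',r',q_j)$, and the claim is proved.

**Step 5. Conclusion.** Choose a nonzero $q\in E\cap O_-$ and let $\sigma_0=(\{0\},0,0,q)$. Every point of $(D\cap O_+)\setminus\mathbb Rq$ is admissible for $\sigma_0$, with $L=0$. Apply the claim repeatedly, using the integer $k$ and the sign of $(-1)^k$ to form generation $k$. This gives a countable tree of states. The union $K$ of $\mathbb Rq$ and all the exceptional sets is σ-precompact.

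Let $p\in(D\cap O_+)\setminus K$. By (a), $p$ is admissible for every state on some infinite branch $\sigma_0,\sigma_1,\ldots$. Let $L_k$ be corresponding maps as in (3.5). A subsequence of $\{L_k^*L_k\}$ converges in the weak operator topology to a self-adjoint $B$ with $0\le B\le I$. Put $Sx=x-B(x-p)$.

By (b), the mapping $x\mapsto x-L_l^*L_l(x-p)$ agrees with $\sigma_k$ whenever $l\ge k$. Passing to the limit in (3.4), we see that $S$ agrees with every $\sigma_k$. By (b) again, the sequence produced from $S$ visits both $O_+$ and $O_-$ infinitely often. Hence it does not converge weakly. □

We can now state the characterization.

**Theorem 3.4.** *For an arbitrary subset $D$ of a separable infinite-dimensional real Hilbert space $H$, the following are equivalent.*

*(i) $D$ is contained in a σ-compact set.*

*(ii) Some finite-dimensional method converges strongly to a common fixed point of every countable family of nonexpansive mappings of $H$ that has a common fixed point in $D$.*

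*(iii) Some finite-dimensional method converges weakly to a fixed point of every $S\in\mathcal S$ that has a fixed point in $D$.*

*The limits in (ii) and (iii) are not required to lie in $D$.*

*Proof.* Lemma 2.3 and Theorem 3.2 show that (i) implies (ii). Clearly (ii) implies (iii). Under (iii), Theorem 3.3 gives $D\subset K$, which is (i). □

A bounded range does not remove the obstruction.

**Corollary 3.5.** *No finite-dimensional method converges weakly to a fixed point of every nonexpansive mapping of $H$ into its closed unit ball.*

*Proof.* Let $D$ be the closed ball of radius $1/4$ about $0$. By Baire's theorem it is not σ-precompact. Let $\pi$ be the projection onto the closed ball of radius $1/2$ about $0$.

If $S\in\mathcal S$ has a fixed point $p\in D$, then $T=S\pi$ is nonexpansive and $\|Tx\|\le\|\pi x-p\|+\|p\|\le1$. Its sections are $T_V=S_V\circ\pi|_V$. If $Tz=z$, then by (2.1),
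$$\|z-p\|^2\le\|\pi z-p\|^2\le\|z-p\|^2-\|z-\pi z\|^2.$$
So $z=\pi z$ and $Sz=z$. A method as in the statement would therefore give (iii) of Theorem 3.4 for $D$, a contradiction. □

**Remark 3.6.** Two successive limits always suffice. Let $S$ be nonexpansive with $F(S)\neq\emptyset$. For $0<t<1$, define $z_{t,n}\in H_n$ and $z_t\in H$ by
$$z_{t,n}=tx_0+(1-t)P_nSz_{t,n},\qquad z_t=tx_0+(1-t)Sz_t.$$
Subtraction gives $\|z_{t,n}-z_t\|\le d_n(Sz_t)/t$. Browder [5] proved that $z_t\to P_{F(S)}x_0$ as $t\to0$. Hence $\lim_{t\to0}\lim_nz_{t,n}=P_{F(S)}x_0$. By Theorem 3.4, no deterministic rule based on sections can merge these limits for all $S$.

## 4. Mappings with a Unique Fixed Point

The mappings in Theorem 3.3 may have many fixed points. We now show that uniqueness does not restore convergence.

Put $\eta_j=4^{-j}$ and let $u_1,v_1,u_2,v_2,\ldots$ be orthonormal. For $1\le k\le\infty$, define a self-adjoint operator $B_k$ as follows. On the plane with basis $u_j,v_j$, where $j<k$, its matrix is
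$$\begin{pmatrix}\eta_j^2&\eta_j/2\\ \eta_j/2&1/2\end{pmatrix}. \tag{4.1}$$
If $k<\infty$, put $B_ku_k=\eta_k^2u_k$. On the orthogonal complement of the vectors just used, put $B_k=\frac12I$. The trace and determinant show that the eigenvalues of (4.1) lie in $[\eta_j^2/4,\,9/16]$. Let
$$p_k=\sum_{j<k}2j\eta_jv_j+ku_k\quad(k<\infty),\qquad p_\infty=\sum_{j\ge1}2j\eta_jv_j,\qquad A_kx=B_k(x-p_k).$$

For finite $k$, the mapping $I-A_k$ is a strict contraction in $\mathcal S$. It depends only on $u_1,v_1,\ldots,u_k$, and $\|p_k\|\ge k$. The mapping $I-A_\infty\in\mathcal S$ has the unique fixed point $p_\infty$. In all cases $\|B_kp_k\|\le\sum_jj\eta_j(1+\eta_j)<1$.

For finite $k$, both $B_kp_k$ and $B_\infty p_\infty$ have $u_k$-coordinate $k\eta_k^2$. Comparing the blocks, we obtain
$$(A_\infty)_W=(A_k)_W\quad\text{if } W\perp v_k \text{ and } W\perp u_j,v_j \text{ for all } j>k. \tag{4.2}$$

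**Theorem 4.1.** *Let $X$ be a Banach space that is continuously but not compactly embedded in $H$. Suppose that a finite-dimensional method converges weakly to the fixed point of every strict contraction in $\mathcal S$ whose fixed point lies in $X$. Then it produces an unbounded sequence for some $S\in\mathcal S$ whose fixed point is unique and lies in $X$.*

*Proof.* The unit ball of $X$ contains a sequence that is separated in $H$ and weakly convergent in $H$. Its consecutive differences $y_j$ satisfy $\|y_j\|_X\le2$, $\|y_j\|\ge2\delta>0$ and $y_j\rightharpoonup0$ in $H$.

Let $W\subset H$ be finite-dimensional, and let $J:P_W(X)\to X$ be a linear right inverse of $P_W|_X$. Then $y_j-JP_Wy_j\in X\cap W^\perp$ and $\|JP_Wy_j\|_X\to0$. Hence $X\cap W^\perp$ contains a vector $v$ with $\|v\|=1$ and $\|v\|_X\le3/\delta$. We choose all $u_k,v_k$ with these two properties, so that $p_\infty\in X$.

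Suppose that $u_1,v_1,\ldots,u_k$ have been chosen. The method applied to $I-A_k$ converges weakly to $p_k\in X$, so it produces a point with $\|x_{n_k}\|>k/2$. Let $W_k$ be a finite-dimensional space containing the subspaces inspected up to that time. Choose every later vector orthogonal to $W_k$ and to the vectors preceding it. By (4.2) and (L), the method applied to $I-A_\infty$ produces the same $x_{n_k}$ for every $k$. □

Combining Theorems 3.1 and 4.1 with Lemma 2.3, we obtain the following.

**Corollary 4.2.** *Let $X$ be a Banach space continuously embedded in $H$. There is a finite-dimensional method converging strongly to $P_{\mathcal F}x_0$ for every countable nonexpansive family with $\mathcal F\neq\emptyset$ and $P_{\mathcal F}x_0\in X$ if and only if the embedding is compact.*

For example, in $L^2(0,1)$ it is enough to know that the nearest solution has Sobolev regularity of a positive order. It is not enough to know that it belongs to $C[0,1]$. In $L^2(\mathbb R)$, membership in a Sobolev space $W^{m,2}(\mathbb R)$ is not enough for any $m$.

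We next allow randomization. A *randomized method* has a random seed $\omega$ and reads numbers $\langle Sx,y\rangle$ one at a time. The next pair $(x,y)\in H\times H$, the decision to produce a point, and that point are jointly measurable functions of $\omega$ and the numbers already read. A section of an affine mapping is determined by finitely many such numbers, so random subspaces are allowed.

We can no longer choose a vector orthogonal to everything inspected. Instead we conceal the alterations with Gaussian noise.

**Theorem 4.3.** *Suppose that, for every strict contraction $S\in\mathcal S$ with fixed point $p$, a randomized method almost surely produces an infinite sequence, and $\langle x_n,y\rangle\to\langle p,y\rangle$ in probability for every $y\in H$. Then, for each $\varepsilon\in(0,1)$, there is $S\in\mathcal S$ with a unique fixed point for which the points produced are unbounded with probability at least $1-\varepsilon$.*

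*Proof.* Put $\delta=\varepsilon/5$. Fix an orthonormal basis $\{e_j\}$ and independent standard normal variables $g_{ij},g_j$, independent of $\omega$. Define
$$\Gamma=\kappa\sum_{i\le j}2^{-i-j}g_{ij}(e_i\otimes e_j+e_j\otimes e_i),\qquad\zeta=\kappa\sum_j2^{-j}g_je_j,\qquad\xi(x)=\Gamma x-\zeta.$$
Choose $\kappa>0$ so small that
$$\|\Gamma\|+\|\zeta\|\le1/16 \tag{4.3}$$
with probability at least $1-\delta$.

Let $\mathcal A$ be the set of mappings $Ax=Bx-b$ with $B=B^*$, $\|B\|\le1$ and $\|b\|\le1$. For $A\in\mathcal A$, let $\Phi_{n,k}(A)$ be the probability, over $(\omega,\xi)$, that the method applied to $I-A-\xi$ produces $x_n$ and $\|x_n\|>k/2$.

We first prove a substitute for (L):

**(L′)** If $\Phi_{n,k}(A)>\beta$, there is $N$ such that $\Phi_{n,k}(A')>\beta$ for every $A'\in\mathcal A$ with the same section as $A$ on $\operatorname{span}\{e_1,\ldots,e_N\}$.

Fix $\omega$ and $m$. Consider the event that $x_n$ is produced within $m$ readings and $\|x_n\|>k/2$. Each reading is equivalent to evaluating at $A+\xi$ a linear functional $\ell(A)=\langle Ax,y\rangle$ on the space of continuous affine mappings with self-adjoint linear part.

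We may assume that exactly $m$ linearly independent functionals are evaluated. Indeed, the value of a dependent functional can be calculated from earlier values. A dependent or unused reading can therefore be replaced by the first functional $A\mapsto\langle A0,e_i\rangle$ that is independent of the earlier ones.

If a linear combination $\ell$ of these functionals has $\operatorname{Var}\ell(\xi)=0$, then it vanishes on every term in the series for $\xi$. By approximation with finite matrices, it vanishes identically. Consequently the vector $t\in\mathbb R^m$ of readings has density
$$f_A(t)=\varphi_t\big(t_1-\ell_1(A),\ldots,t_m-\ell_m(A)\big).$$
Here $\ell_i$ is determined by $t_1,\ldots,t_{i-1}$, and $\varphi_t$ is the nondegenerate centered Gaussian density of $(\ell_1(\xi),\ldots,\ell_m(\xi))$ with these functionals held fixed. The formula is the product of the successive conditional Gaussian densities, as usual for adaptive linear information; see [17].

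Suppose that $\langle A^{(j)}x,y\rangle\to\langle Ax,y\rangle$ for all $x,y$. Then $f_{A^{(j)}}\to f_A$ pointwise, and hence in $L^1$ by Scheffé's lemma. So the probabilities of our event converge. Integrating over $\omega$ and taking the supremum over $m$, we get
$$\liminf_j\Phi_{n,k}(A^{(j)})\ge\Phi_{n,k}(A).$$
If $A^{(j)}\in\mathcal A$ has the same section as $A$ on $\operatorname{span}\{e_1,\ldots,e_j\}$, it converges to $A$ in this sense. This proves (L′).

Next we control the effect of the noise. Almost surely $\Gamma e_j\to0$ and $\langle\zeta,e_j\rangle\to0$. We shall take $u_j,v_j$ to be distinct basis vectors with indices so large that each of the two conditions
$$\|\Gamma w\|+|\langle\zeta,w\rangle|\le2^{-j-6}\eta_j^2\qquad(w=u_j,\ w=v_j) \tag{4.4}$$
fails with probability at most $2^{-j-1}\delta$. For $k\le\infty$, let $G_k$ be the event that (4.3) holds and that (4.4) holds for all vectors used in $A_k$. Its probability is at least $1-2\delta$.

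On $G_k$, inverting $B_k$ on each block gives $\Gamma=B_kY$ and $\zeta=B_ky$, where the operator $Y$ and the vector $y$ satisfy
$$\|Y\|+\|y\|\le\frac2{16}+\sum_j\frac4{\eta_j^2}\cdot2\cdot2^{-j-6}\eta_j^2=\frac14.$$
Thus $\Gamma^2=B_kYY^*B_k\le B_k^2/16$. Operator monotonicity of the square root gives $|\Gamma|\le B_k/4$, and so
$$\tfrac34B_k\le B_k+\Gamma\le\tfrac54B_k\le I.$$
Hence $I-A_k-\xi$ belongs to $\mathcal S$ and has the unique fixed point $(I+Y)^{-1}(p_k+y)$. For finite $k$, it is a strict contraction, and that point has norm at least $(4k-1)/5>k/2$.

Now choose the vectors inductively. Given $u_1,v_1,\ldots,u_k$, the hypothesis and Fatou's lemma give $n_k$ with $\Phi_{n_k,k}(A_k)>1-3\delta$. Take $N_k$ from (L′), and choose all later vectors with indices greater than $N_k$. By (4.2),
$$\Phi_{n_k,k}(A_\infty)>1-3\delta\qquad\text{for every }k.$$
So, with probability at least $1-5\delta$, the event $G_\infty$ occurs and the method applied to $I-A_\infty-\xi$ has $\|x_{n_k}\|>k/2$ for infinitely many $k$. By Fubini's theorem, some fixed realization of $\xi$ in $G_\infty$ gives the required mapping $S=I-A_\infty-\xi$. □

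## 5. Applications

### 5.1. Variational Inequalities

We return to the problem of [12]. Fix $\alpha>0$. Let $A:H\to H$ be α-inverse-strongly monotone, let each $S_i:H\to H$ be nonexpansive, and suppose that
$$\Omega=\bigcap_iF(S_i)\cap VI(C,A)\neq\emptyset.$$
A section of a composition is not determined by the sections of its factors. We allow a method to inspect only the separate sections of $P_C$, $A$ and $S_i$.

**Theorem 5.1.** *Let $0\in D\subset H$. There is a finite-dimensional method that converges strongly to a point of $\Omega$ whenever some $p\in\Omega$ satisfies $p,Ap\in D$ if and only if $D$ is σ-precompact. In that case there is also a finite-dimensional method that converges strongly to $p=P_\Omega x_0$ whenever this point satisfies $p,Ap\in D$.*

*Proof.* The mapping $I-\alpha A$ is nonexpansive. Hence so are the following mappings of $H\times H$:
$$T_0(z,y)=(P_Cy,\ z-\alpha Az),\qquad T_i(z,y)=(S_iz,\ y)\quad(i\geq1).$$
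Their sections on $H_n\times H_n$ are determined by the permitted data. Their common fixed points are the pairs $(z,z-\alpha Az)$ with $z\in\Omega$.

For $z,z'\in\Omega$, adding the two variational inequalities and using (1.2) gives $Az=Az'$. The same inequalities then give $\langle Az,z-z'\rangle=0$. Therefore
$$\|(z,z-\alpha Az)-(x_0,x_0)\|^2-2\|z-x_0\|^2$$
is constant on $\Omega$. So the common fixed point nearest to $(x_0,x_0)$ has first component $P_\Omega x_0$.

If $D$ is σ-precompact, so is $\{(z,z-\alpha w):z,w\in D\}$. Lemma 2.3 and Theorems 3.2 and 3.1 give the two methods. For the converse, take $C=H$, $S_i=I$ and $A=\alpha^{-1}(I-S)$ with $S\in\mathcal S$, and apply Theorem 3.4. □

### 5.2. Convex Feasibility Problems

For metric projections no compactness is needed. Let $\{K_i\}$ be closed convex sets with $\mathcal F=\bigcap_iK_i\ne\emptyset$. Choose a dense sequence $\{a_j\}$ in $H$ with $a_j\in H_j$, allowing repetitions. Define
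$$\begin{cases}\rho_{ijn}=\|a_j-P_nP_{K_i}a_j\|\qquad(i,j\le n),\\ \phi_n(z)=\|z-x_0\|^2+\max\Big\{0,\ \max\limits_{i,j\le n}\big(\rho_{ijn}^2-\|z-a_j\|^2\big)\Big\},\\ x_n\in\operatorname{argmin}_{z\in H_n}\phi_n(z).\end{cases} \tag{5.1}$$

**Theorem 5.2.** *For every such family $\{K_i\}$, the finite-dimensional method (5.1) converges strongly to $P_{\mathcal F}x_0$.*

*Proof.* The function $\phi_n$ is the maximum of $\|z-x_0\|^2$ and finitely many affine functions with gradients in $H_n$. So it is continuous, convex and coercive, and $\phi_n(P_nz)\le\phi_n(z)$. Also $\rho_{ijn}=\|P_n(a_j-P_{K_i}a_j)\|$ increases with $n$ to $\operatorname{dist}(a_j,K_i)$. In particular, $\phi_n\le\phi_{n+1}$.

Let $p=P_{\mathcal F}x_0$ and $d=\|p-x_0\|$. Since $\rho_{ijn}\le\|p-a_j\|$,
$$\|x_n-x_0\|^2\le\phi_n(x_n)\le\phi_n(P_np)\le\phi_n(p)=d^2.$$
Let $z$ be a weak cluster point of $\{x_n\}$. Weak lower semicontinuity gives $\phi_m(z)\le d^2$ for every $m$. Letting $m\to\infty$ and using the density of $\{a_j\}$, we obtain
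$$\operatorname{dist}(a,K_i)^2-\|z-a\|^2\le d^2\qquad(a\in H,\ i\ge1).$$
Put $w=z-P_{K_i}z$ and $a=z+tw$ with $t>0$. Then $P_{K_i}a=P_{K_i}z$, so $(1+2t)\|w\|^2\le d^2$. Letting $t\to\infty$ gives $w=0$. Thus $z\in\mathcal F$, and Lemma 2.1 applies. □

### 5.3. Convex Minimization and Equilibrium Problems

A *Ritz-type method* for a function $f:H\to\mathbb R$ is defined as in Definition 2.2, with the restrictions $f|_V$ in place of sections.

**Theorem 5.3.** *Let $D\subset H$. Some Ritz-type method converges strongly to a minimizer of every convex function with 1-Lipschitz gradient that has a minimizer in $D$ if and only if $D$ is σ-precompact. The same holds for weak convergence.*

*Proof.* For such a function, $S=I-\nabla f$ is nonexpansive by the Baillon–Haddad theorem [3]. Its fixed points are the minimizers, and $S_V=I-\nabla(f|_V)$. So Theorem 3.4 gives sufficiency.

Conversely, let $S$ be as in (2.2) and put $f(x)=\frac12\langle Bx,x\rangle-\langle Bp,x\rangle$. Then $\nabla f=I-S$, and
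$$f(x)=\int_0^1\langle tx-S_V(tx),x\rangle\,dt\qquad(x\in V).$$
Hence a Ritz-type method yields a finite-dimensional method for $\mathcal S$, and Theorem 3.4 gives necessity. □

For these quadratic functions, the bifunction $G(x,y)=f(y)-f(x)$ is continuous, monotone, convex in $y$ and zero on the diagonal. Its equilibrium points are the minimizers of $f$. The necessity part of Theorem 5.3 therefore also holds for deterministic equilibrium methods that inspect only restrictions $G|_{V\times V}$.

## References

[1] Ya. Alber, I. Ryazantseva, *Nonlinear Ill-posed Problems of Monotone Type*, Springer, Dordrecht (2006).

[2] A.B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Comput. Math. Math. Phys.*, **24**, No. 4 (1984), 181-182.

[3] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham (2017).

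[4] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna, M. Seidel, Computing spectra – On the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

[5] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **24** (1967), 82-90.

[6] A. Genel, J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.*, **22** (1975), 81-86.

[7] Y. Haugazeau, *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes*, Thèse, Université de Paris (1968).

[8] A.S. Kechris, On a notion of smallness for subsets of the Baire space, *Trans. Amer. Math. Soc.*, **229** (1977), 191-207.

[9] T.-H. Kim, H.-K. Xu, Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups, *Nonlinear Anal.*, **64** (2006), 1140-1152.

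[10] Y. Kimura, W. Takahashi, On a hybrid method for a family of relatively quasi-nonexpansive mappings in a Banach space, *J. Math. Anal. Appl.*, **357** (2009), 356-363.

[11] M.A. Krasnosel'skii, Two remarks on the method of successive approximations, *Uspekhi Mat. Nauk*, **10**, No. 1 (1955), 123-127.

[12] P. Kumam, S. Plubtieng, Convergence theorems by hybrid methods for monotone mappings and a countable family of nonexpansive mappings and its applications, *Int. J. Pure Appl. Math.*, **70**, No. 1 (2011), 81-107.

[13] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, *J. Math. Anal. Appl.*, **279** (2003), 372-379.

[14] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, *Log. Methods Comput. Sci.*, **11**, No. 4 (2015); arXiv:1506.05127.

[15] T.I. Seidman, Nonconvergence results for the application of least-squares estimation to ill-posed problems, *J. Optim. Theory Appl.*, **30** (1980), 535-547.

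[16] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341** (2008), 276-286.

[17] J.F. Traub, G.W. Wasilkowski, H. Woźniakowski, *Information-Based Complexity*, Academic Press, Boston (1988).
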